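# Anchored Truncated Kernel Ridge Regression: Distribution Free Minimax Rates for Every Bounded Kernel, and an Analyticity Criterion on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**— Truncated kernel ridge regression (TKRR) keeps only the first $N$ columns of the Gram matrix. Ben Saber and Karoui proposed it to reach the optimal rate under an unknown sampling law, without pre-processing the data, and with $N$ of the order of the degrees of freedom. We show that this goal can be reached for every bounded kernel by adding columns at *anchors*, which are points chosen before the data are seen.

Let $\Lambda_m$ be the supremum of the $m$-th kernel eigenvalue over all sampling laws, and let $m_n=\max\{m: R^2\Lambda_m\ge\sigma^2m/n\}$. For a kernel bounded by $1$, Gaussian noise of variance $\sigma^2$ and large $n$, the minimax risk over all laws and over the RKHS ball of radius $R$ is $\sigma^2m_n/n$, up to constants depending only on $R/\sigma$. The anchored estimator attains it with at most $10m_n$ columns. This order is optimal among spaces chosen without the responses.

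Without anchors, $2d_\rho(\lambda)/\delta$ columns give the standard ridge regression risk bound, up to a constant, outside an explicit set of expected probability at most $\delta$. Here $d_\rho(\lambda)$ is the statistical dimension of the actual law. Finally, consider kernels on the torus with a regular radial spectrum, and sampling densities bounded above. We prove that truncation at the order of the degrees of freedom, with no anchors and no exceptional set, is minimax if and only if the kernel is real analytic.

## 1. Introduction

Consider the regression model
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad 1\le i\le n .$$
The covariates are i.i.d. with an unknown law $\rho$ on a measurable space $\mathbf X$. The errors are i.i.d., centered, independent of the covariates, and have variance $\sigma^2>0$. We measure the error in the norm $\|\cdot\|_\rho$ of $L^2(\rho)$.

For $f^*$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$, kernel ridge regression (KRR) with parameter $\lambda\gtrsim1/n$ has risk of order at most
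$$\lambda\|f^*\|_{\mathcal H}^2+\sigma^2d_\rho(\lambda)/n,\tag{1}$$
where $d_\rho(\lambda)$ is the statistical dimension. Four families of methods reduce its cost.

- Uniform column sampling [2, 18] is known to attain (1) when the number of columns exceeds the *maximal* degrees of freedom times a logarithm; see [21] for a recent account. For an unfavourable law, the maximal degrees of freedom are of order $1/\lambda$.
- Leverage score sampling [6, 11] needs only $d_\rho(\lambda)$ columns times a logarithm, but it selects them by a computation on the data.
- Randomized sketches [23] reduce the problem to the statistical dimension after reading all $n^2$ entries.
- Data-independent feature maps [1, 17] exploit the form of particular kernels.

Ben Saber and Karoui [3] argued that the first $N$ columns should suffice, with $N$ computed from the spectrum under a reference law $P$. Their bound concerns the empirical risk. It assumes that $d\rho/dP$ is bounded, and that certain projections of $f^*$ have bounded coefficients in a random basis. We examine how much of this program holds without the coefficient assumption.

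Our first main result, Theorem 3, carries it out for every bounded kernel and all laws, including singular ones. One adds $O(m_n)$ anchors to the first $O(m_n)$ columns. There is no logarithmic loss and no assumption on eigenfunctions or on the regularity of the spectrum. All kernel evaluations are specified in advance. For the Brownian kernel, $n^{1/3}$ columns then suffice, whereas either kind of column alone requires $n^{2/3}$.

The benchmark in Theorem 3 is the worst law. Our second result, Theorem 2, concerns the individual law. It shows that uniform sampling is governed by the average degrees of freedom $d_\rho(\lambda)$ once a small, recognizable set of inputs is excluded.

Our third result, Theorem 4, determines when neither device is needed, for regular radial spectra on the torus and bounded densities. The required number of columns is governed by the Denjoy–Carleman integral of the spectrum.

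Several ingredients are known. Leave-one-out risk analysis appears in [10, 24], and the bound on the average leverage left by a uniform sample is due to Cohen et al. [5]. Treating a main part deterministically and the remainder at random is a classical Monte Carlo device [8]. Choosing points by maximizing a determinant is also classical. Recent comparisons of sampling sets with widths are in [13, 14], and worst-case eigenvalue decay is related to widths in [19]. Theorem 1 is a variant of these results, in the form we need. Section 5 uses Ingham's construction [9] and propagation of smallness in the spirit of [12]. To our knowledge, Theorems 2–4 are new.

Section 2 defines the estimator, and Section 3 constructs the anchors. Section 4 proves the risk bounds. Section 5 treats truncation without anchors, and Section 6 gives examples.

## 2. Preliminaries on RKHS and the anchored TKRR estimator

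The following hypothesis is in force throughout.

$\mathbf H_0$: The kernel $\mathbb K$ is measurable and positive semi-definite, its RKHS $\mathcal H$ is separable, and $\mathbb K(x,x)\le1$.

Write $\mathbb K_x=\mathbb K(x,\cdot)$ and $T_\rho=\int\mathbb K_x\otimes\mathbb K_x\,d\rho(x)$. The eigenvalues $\lambda_{1,\rho}\ge\lambda_{2,\rho}\ge\cdots$ of $T_\rho$, completed by zeros, are those of the integral operator on $L^2(\rho)$. Put
$$d_\rho(\lambda)=\operatorname{Tr}\,T_\rho(T_\rho+\lambda I)^{-1},\qquad \Lambda_m=\sup_\rho\lambda_{m,\rho}\le\frac1m .$$

Let $Z\subset\mathbf X$ be a finite, possibly empty, set of anchors. Let $Q$ be the orthogonal projection onto $\{\mathbb K_z:z\in Z\}^\perp$, and set $\mathbb K_Z(x,y)=\langle Q\mathbb K_x,Q\mathbb K_y\rangle_{\mathcal H}$. Given $1\le N<n$ and $\lambda>0$, put
$$V=\operatorname{Span}\{\mathbb K_z\ (z\in Z),\ \mathbb K_{X_1},\dots,\mathbb K_{X_N}\},\qquad \mu=(N+1)\lambda,\qquad n_1=n-N+1 .$$
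With $a(x)=[\mathbb K_Z(x,X_j)]_{j\le N}$ and $G_N=[\mathbb K_Z(X_i,X_j)]_{i,j\le N}$, define
$$q(x)=\mathbb K_Z(x,x)-a(x)^T(G_N+\mu I)^{-1}a(x),\qquad S=\{x:q(x)\le\mu\}.$$
The estimator is
$$\widehat f=\arg\min_{v\in V}\ \sum_{i>N}\mathbf 1_S(X_i)\big(v(X_i)-Y_i\big)^2+n_1\lambda\|v\|_{\mathcal H}^2 .\tag{2}$$
With $p=N+|Z|\le n$ columns, it takes $O(np)$ kernel evaluations and $O(np^2)$ operations. The anchors of Section 3 will force $S=\mathbf X$. We use the RKHS penalty; Remark 3 treats the unpenalized limit of the formula in [3].

We shall use the standard leave-one-out identities twice.

**Lemma 1.** *Let $u_1,\dots,u_m\in\mathcal H$ have Gram matrix $G$. Let $\nu>0$, $W=(G+\nu I)^{-1}$ and $y\in\mathbb R^m$. Let $w_i$ minimize $\sum_{j\ne i}(\langle w,u_j\rangle-y_j)^2+\nu\|w\|^2$, and put*
$$q_i=G_{ii}-G_{i,-i}(G_{-i,-i}+\nu I)^{-1}G_{-i,i}\in[0,G_{ii}].$$
*Then*
$$y_i-\langle w_i,u_i\rangle=(\nu+q_i)(Wy)_i,\qquad \sum_{i=1}^m\frac{q_i}{\nu+q_i}=\operatorname{Tr}(GW).\tag{3}$$
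*Suppose moreover that $\nu=m\lambda$ and $u_j=\mathbf 1_E(X_j)\Pi\mathbb K_{X_j}$, for a fixed measurable set $E$ and a fixed orthogonal projection $\Pi$. Then*
$$\mathbb E\operatorname{Tr}(GW)\le d_\rho(\lambda).\tag{4}$$

**Proof:** Block inversion gives $W_{ii}=(\nu+q_i)^{-1}$ and $W_{i,-i}=-W_{ii}G_{i,-i}(G_{-i,-i}+\nu I)^{-1}$. Together with $GW=I-\nu W$, this proves (3).

The matrix $G/m$ has the same nonzero eigenvalues as $m^{-1}\sum_ju_j\otimes u_j$. The expectation of this operator is at most $\Pi T_\rho\Pi$, whose eigenvalues are at most those of $T_\rho$. Since $C\mapsto\operatorname{Tr}C(C+\lambda I)^{-1}$ is concave, Jensen's inequality gives (4). ∎

## 3. Spectrum decay under an arbitrary sampling law

For a single law, one eigenvalue does not control the tail of the trace. The worst-case eigenvalue does, and it also provides the anchors.

**Theorem 1.** *Let $\lambda>0$, and let $h\ge1$ be an integer with $\Lambda_h\le\lambda$. There is a set $Z$ such that*
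$$|Z|\le2h-1,\qquad \sup_{x\in\mathbf X}\mathbb K_Z(x,x)\le4h\lambda .\tag{5}$$
*For every law $\rho$,*
$$\sum_{j\ge2h}\lambda_{j,\rho}\le4h\lambda,\qquad d_\rho(\lambda)\le6h .\tag{6}$$
*Moreover, $m\Lambda_m\le8k\Lambda_k$ whenever $m\ge k$.*

**Proof:** Consider $2h$ points with invertible Gram matrix $G$. Apply the hypothesis to the uniform law on these points. At least $h+1$ eigenvalues of $G$ are then at most $2h\lambda$. Hence $\operatorname{Tr}G^{-1}\ge(h+1)/(2h\lambda)$, and for some $i$,
$$(G^{-1})_{ii}\ge\frac{h+1}{4h^2\lambda}.\tag{7}$$

Start from $Z=\emptyset$. As long as some $x$ satisfies $\mathbb K_Z(x,x)>4h\lambda$, add it to $Z$. Whenever this produces $2h$ points, delete a point satisfying (7).

An addition multiplies the Gram determinant by $\mathbb K_Z(x,x)$, and a deletion multiplies it by $(G^{-1})_{ii}$. The determinant thus stays positive. Once $|Z|=2h-1$, every exchange multiplies it by more than $1+1/h$. It is at most $1$ by Hadamard's inequality. So the procedure stops, and (5) holds.

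By Ky Fan's principle,
$$\sum_{j>|Z|}\lambda_{j,\rho}\le\operatorname{Tr}(QT_\rho Q)=\int\mathbb K_Z(x,x)\,d\rho(x).$$
This gives the first part of (6). The second follows from $t/(t+\lambda)\le\min(1,t/\lambda)$.

Finally, take $h=k$ and let $\lambda\downarrow\Lambda_k$. We get $(m-2k+1)\Lambda_m\le4k\Lambda_k$, which proves the last claim for $m\ge4k$. For $k\le m<4k$ it follows from monotonicity. ∎

**Remark 1.** The smallest admissible $h$ satisfies
$$\frac{h-1}2\le\sup_\rho d_\rho(\lambda)\le6h.\tag{8}$$
Indeed, if $h\ge2$, some law has $h-1$ eigenvalues above $\lambda$. Thus counting eigenvalues, as proposed in [3], gives the right truncation order once the worst law is taken.

To estimate $\Lambda_m$, note that Ky Fan's principle gives $j\Lambda_{m+j}\le\sup_x\operatorname{dist}_{\mathcal H}^2(\mathbb K_x,F)$ for any $m$-dimensional $F\subset\mathcal H$. For a pointwise Mercer expansion $\mathbb K=\sum_k\lambda_k\varphi_k\otimes\varphi_k$ under a reference law, this yields
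$$\Lambda_{2m}\le\frac1m\sup_x\sum_{k>m}\lambda_k\varphi_k(x)^2 .$$

The construction of $Z$ involves a search over $\mathbf X$, whose cost we do not bound in general. It is done once and uses no data. For the Sobolev kernels of Section 6, a grid can be used.

## 4. Risk analysis and convergence rate of the anchored TKRR estimator

We first treat a fixed subspace.

**Lemma 2.** *Fix a closed subspace $F\subset\mathcal H$, a measurable set $E$, and $f^*\in L^2(\rho)$. Given $m-1$ observations, let $\widetilde f$ minimize $\sum_i\mathbf 1_E(X_i)(v(X_i)-Y_i)^2+m\lambda\|v\|_{\mathcal H}^2$ over $F$. Then, for every $v\in F$,*
$$\mathbb E\|\mathbf 1_E(\widetilde f-f^*)\|_\rho^2\le\Big(1+\frac1{m\lambda}\Big)^2\Big[\|\mathbf 1_E(v-f^*)\|_\rho^2+\lambda\|v\|_{\mathcal H}^2+\frac{\sigma^2}m\min\big(d_\rho(\lambda),\dim F\big)\Big].$$

**Proof:** Add an independent observation. Apply Lemma 1 with $\nu=m\lambda$, $u_j=\mathbf 1_E(X_j)\Pi_F\mathbb K_{X_j}$ and $y_j=\mathbf 1_E(X_j)Y_j$. Put $\phi_j=\mathbf 1_E(X_j)f^*(X_j)$.

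Since $w_i$ does not depend on $y_i$, we may replace $y_i$ by $\phi_i$ in (3). This gives
$$\phi_i-\langle w_i,u_i\rangle=(\nu+q_i)\Big[(W\phi)_i+\sum_{j\ne i}W_{ij}\mathbf 1_E(X_j)\varepsilon_j\Big].$$
We have $q_i\le1$, and $\nu W$ agrees with $-GW$ off the diagonal. Therefore
$$\mathbb E_\varepsilon\sum_i\big(\phi_i-\langle w_i,u_i\rangle\big)^2\le(1+1/\nu)^2\Big[|\nu W\phi|^2+\sigma^2\operatorname{Tr}\big((GW)^2\big)\Big].$$

The vector $\nu W\phi$ is the residual of the ridge fit to $\phi$. Hence $|\nu W\phi|^2\le\sum_j(\langle v,u_j\rangle-\phi_j)^2+\nu\|v\|_{\mathcal H}^2$. Also $\operatorname{Tr}((GW)^2)\le\operatorname{Tr}(GW)\le\dim F$. Take expectations, divide by $m$, and use exchangeability and (4). ∎

**Theorem 2.** *Let $Z$ be any fixed finite set, $1\le N<n$ and $\lambda>0$. For every law $\rho$, every $f^*\in L^2(\rho)$ and every $g\in\mathcal H$, the estimator (2) satisfies*
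$$\mathbb E\|\mathbf 1_S(\widehat f-f^*)\|_\rho^2\le\Big(1+\frac1{n_1\lambda}\Big)^2\Big[\big(\|g-f^*\|_\rho+\sqrt\lambda\,\|g\|_{\mathcal H}\big)^2+\lambda\|g\|_{\mathcal H}^2+\frac{\sigma^2d_\rho(\lambda)}{n_1}\Big].\tag{9}$$
*Furthermore:*

*(i) $\ \mathbb E\,\rho(\mathbf X\setminus S)\le2d_\rho(\lambda)/(N+1)$, even if $Z=\emptyset$.*

*(ii) If $\sup_x\mathbb K_Z(x,x)\le(N+1)\lambda$, then $S=\mathbf X$. This holds for the anchors of Theorem 1 when $N\ge4h-1$.*

For $g=f^*\in\mathcal H$, the bracket in (9) equals $2\lambda\|f^*\|_{\mathcal H}^2+\sigma^2d_\rho(\lambda)/n_1$.

**Proof:** Apply Lemma 1 with $m=N+1$, $\nu=\mu$, $u_j=Q\mathbb K_{X_j}$ and $y_j=\langle Qg,u_j\rangle$. Then $q_{N+1}=q(X_{N+1})$. By exchangeability, (3) and (4),
$$\mathbb P(q_{N+1}>\mu)\le2\,\mathbb E\frac{q_{N+1}}{\mu+q_{N+1}}\le\frac{2d_\rho(\lambda)}{N+1}.$$
This is (i). Statement (ii) follows from $q(x)\le\mathbb K_Z(x,x)$.

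Next put $v=(I-Q)g+w_{N+1}$. This function belongs to $V$ and depends only on $X_1,\dots,X_N$. Compare the objective at $w_{N+1}$ with its value at $Qg$. This gives $\|w_{N+1}\|_{\mathcal H}\le\|Qg\|_{\mathcal H}$, so $\|v\|_{\mathcal H}\le\|g\|_{\mathcal H}$. Moreover,
$$(g-v)(X_{N+1})=y_{N+1}-\langle w_{N+1},u_{N+1}\rangle .$$

The singular value decomposition of the map $w\mapsto(\langle w,u_j\rangle)_j$ shows that
$$|Wy|^2\le\|g\|_{\mathcal H}^2\sup_{t\ge0}\frac t{(t+\mu)^2}=\frac{\|g\|_{\mathcal H}^2}{4\mu}.$$
Hence, by (3),
$$\sum_{i=1}^{N+1}\mathbf 1_{\{q_i\le\mu\}}\big(y_i-\langle w_i,u_i\rangle\big)^2\le4\mu^2|Wy|^2\le\mu\|g\|_{\mathcal H}^2 .$$
Exchangeability now yields
$$\mathbb E\|\mathbf 1_S(v-g)\|_\rho^2\le\lambda\|g\|_{\mathcal H}^2 .\tag{10}$$

Condition on $X_1,\dots,X_N$ and apply Lemma 2 with $F=V$, $E=S$ and $m=n_1$. Inequality (10) and Minkowski's inequality give (9). ∎

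**Remark 2.** The order $d_\rho(\lambda)/N$ in (i) is sharp. Take $\mathbb K(x,y)=\mathbf 1_{\{x=y\}}$ on $\{0,\dots,m\}$, with $1\le m\le N$ and $\rho(j)=1/(N+1)$ for $j\ge1$. Then $d_\rho(\lambda)\le m+1$.

Each $j\ge1$ is missed by $X_1,\dots,X_N$ with probability at least $1/e$, and the first $N$ columns then vanish at $j$. Suppose that an estimator in their span has risk at most $1/(2e(N+1))$ for every target $\mathbb K_j$, on a set $S$ chosen from the covariates. Then $\mathbb P(j\notin S)\ge1/(2e)$ for each $j\ge1$. Hence $\mathbb E\rho(\mathbf X\setminus S)\ge m/(2e(N+1))$.

We now turn to optimality. For $R>0$, define
$$\mathcal R(\widetilde f)=\sup_\rho\ \sup_{\|f^*\|_{\mathcal H}\le R}\mathbb E\|\widetilde f-f^*\|_\rho^2,\qquad m_n=\max\Big\{m:\ R^2\Lambda_m\ge\frac{\sigma^2m}n\Big\}.$$
Since $m_n\le R\sqrt n/\sigma$, the two conditions below hold for large $n$ whenever $\mathbb K\ne0$.

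**Theorem 3.** *Assume $\mathbf H_0$, $m_n\ge1$ and $n\ge8(m_n+1)$.*

*(i) Take $h=m_n+1$, $\lambda=\sigma^2h/(nR^2)$, $N=4h-1$ and the anchors of Theorem 1. Then $S=\mathbf X$, the estimator (2) uses at most $10m_n$ columns, and*
$$\mathcal R(\widehat f)\le28\Big(1+\frac{R^2}{\sigma^2}\Big)^2\,\frac{\sigma^2m_n}n .$$

*(ii) If the noise is Gaussian, every estimator satisfies $\mathcal R(\widetilde f)\ge\sigma^2m_n/(16n)$.*

*(iii) Suppose that $\widetilde f$ lies in a space of dimension at most $p$, where $1\le p\le m_n/2$. This space may depend on the covariates and on independent randomness, but not on the responses. Then*
$$\mathcal R(\widetilde f)\ge\frac{m_n}{32p}\cdot\frac{\sigma^2m_n}n .$$

**Proof:** (i) By the definition of $m_n$, we have $\Lambda_h<\lambda$. The number of columns is at most $6h-2\le10m_n$, and $n_1\ge n/2$. Theorem 2 and (6) bound the risk by
$$\Big(1+\frac{2R^2}{\sigma^2h}\Big)^2\,\frac{14\sigma^2h}n .$$
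It remains to use $2\le h\le2m_n$.

(ii) Put $m=m_n$ and choose $\rho$ with $\lambda_{m,\rho}\ge\Lambda_m/4$. Let $\varphi_j$ be eigenvectors of $T_\rho$, orthonormal in $L^2(\rho)$. They are orthogonal in $\mathcal H$, with $\|\varphi_j\|_{\mathcal H}^2=1/\lambda_{j,\rho}$.

Let $a^2=\sigma^2/(4n)$. The $2^m$ functions $a\sum_{j\le m}\pm\varphi_j$ have $\mathcal H$-norm at most $R$. Changing one sign gives Kullback–Leibler divergence $2na^2/\sigma^2=1/2$ between the laws of the sample. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under the uniform prior on the signs, the sign of $\langle\widetilde f,\varphi_j\rangle_\rho$ is therefore wrong with probability at least $1/4$. Each wrong sign costs at least $a^2$. This is Assouad's argument [20], and it gives the bound $ma^2/4$.

(iii) Take any $\rho$ with $\lambda_{2p,\rho}>0$, and let $F$ be the space in question. Then
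$$\sum_{j\le2p}\operatorname{dist}_\rho^2(\varphi_j,F)\ge p.$$
The law of $F$ does not depend on the target. Averaging over the targets $R\sqrt{\lambda_{j,\rho}}\,\varphi_j$, $j\le2p$, gives $\mathcal R(\widetilde f)\ge R^2\lambda_{2p,\rho}/2$. Take the supremum over $\rho$, and use $\Lambda_{2p}\ge m_n\Lambda_{m_n}/(16p)$ from Theorem 1. ∎

**Remark 3.** Let $A$ be the matrix formed by all $n$ rows of the columns in Theorem 3(i). The formula $(A^*A+\tau I)^{-1}A^*\mathbf Y$ of [3] tends to least squares on $V$ as $\tau\downarrow0$. The *empirical* risk of this limit is at most $16\sigma^2m_n/n$.

To see this, take $v$ from the proof of Theorem 2, with $g=f^*$. Its squared errors on the first $N$ rows sum to at most $\mu R^2$, again by comparison with $Qg$. Inequality (10) covers the other rows. So the squared bias is at most $2\lambda R^2$, and the variance is at most $6\sigma^2h/n$.

## 5. Truncation order of the TKRR estimator without anchors

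Let $\mathbf X=(\mathbb R/2\pi\mathbb Z)^d$, with uniform law $P$, and let
$$\mathbb K(x,y)=\sum_{\xi\in\mathbb Z^d}e^{-2\omega(|\xi|)}e^{i\xi\cdot(x-y)} .$$
The eigenfunctions under $P$ are uniformly bounded, which is the most favourable case in [3]. We use two hypotheses.

$\mathbf H_1$: The sampling law satisfies $\rho\le MP$, for a fixed $M>1$.

$\mathbf H_2$: The function $\omega\ge0$ is continuous and strictly increasing, and $\sum_\xi e^{-2\omega(|\xi|)}\le1$. Both $\omega(t)/t$ and $\omega(t)/\sqrt t$ are monotone for large $t$.

In this section, constants may depend on $d,\omega,M$ and $\sigma$. Define $r=r_n$ and the degrees of freedom $s_n$ by
$$r^de^{2\omega(r)}=n,\qquad s_n=r^d .$$
With Gaussian noise, the minimax risk over $\mathbf H_1$ and the unit ball of $\mathcal H$ has order $s_n/n$. For the upper bound, apply Lemma 2 to the frequencies $|\xi|\le r$, with $\lambda=s_n/n$. For the lower bound, repeat the proof of Theorem 3(ii) with $\rho=P$ and $a^2=c/n$.

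Let $V_N=\operatorname{Span}\{\mathbb K_{X_j}:j\le N\}$. Let $\mathcal R(n,N)$ be the minimax risk over the same class among estimators with values in $V_N$. These include TKRR with any penalty. Finally, put
$$\kappa=N^{1/d},\qquad \mathcal I=\int_r^\kappa\frac{\omega(t)}{t^2}\,dt .$$

**Theorem 4.** *Under $\mathbf H_1$ and $\mathbf H_2$, there are $c,C>0$ such that the following holds for large $n$ and $s_n\le N\le n/2$.*

*(a) If $\int_1^\infty\omega(t)t^{-2}dt<\infty$, then $\mathcal R(n,N)\ge c/N$.*

*(b) Suppose that this integral diverges and that $\omega(t)/t\to0$. If $\mathcal I\ge C$, then $\mathcal R(n,N)\le Cs_n/n$. If $\mathcal I\le c$, then $\mathcal R(n,N)\ge n^{-\epsilon}/N$ for every $\epsilon>0$ and $n\ge n_0(\epsilon)$.*

*(c) If $\lim\omega(t)/t\in(0,\infty]$ and $N\ge Cs_n$, then $\mathcal R(n,N)\le Cs_n/n$.*

*Consequently, $O(s_n)$ columns give risk $O(s_n/n)$ if and only if $\mathbb K$ is real analytic.*

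We use two Remez inequalities. The first is from [4]. If $E$ is a measurable subset of a cube $\Delta\subset\mathbb R^d$, and $\pi$ is a real polynomial of degree at most $\ell$, then
$$\sup_\Delta|\pi|\le\big(4d|\Delta|/|E|\big)^\ell\sup_E|\pi| .\tag{11}$$
The second is from [7]. Let $\mathcal T_\ell$ denote the real trigonometric polynomials of degree at most $\ell$ in each variable. For $u\in\mathcal T_\ell$ and measurable $E\subset\mathbf X$,
$$\|u\|_\infty\le\big(C_d/P(E)\big)^{2d\ell}\sup_E|u| .\tag{12}$$

**Proof:** In cases (b) and (c), $\omega(t)/\sqrt t$ is unbounded, so it is eventually nondecreasing. In case (b), $\omega(t)/t$ is eventually nonincreasing. Steps 1–3 prove the lower bounds, and Steps 4–5 the upper bounds.

*Step 1: a duality bound.* Fix a cube $B=[-\beta,\beta]^d$ with $0<P(B)\le1-1/M$, and take
$$\rho=\frac N{N+1}P(\,\cdot\mid B^c)+\frac1{N+1}P .$$
This law satisfies $\mathbf H_1$. With probability at least $1/e$, none of $X_1,\dots,X_N$ lies in $B$.

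Write $\|g\|_*^2=\sum_\xi e^{4\omega(|\xi|)}|\widehat g(\xi)|^2$. If $g$ vanishes at $X_1,\dots,X_N$, then for every $x$ and every $v\in V_N$,
$$|g(x)|=|\langle\mathbb K_x-v,g\rangle_{\mathcal H}|\le\|\mathbb K_x-v\|_P\,\|g\|_* .$$
Suppose that, with probability at least $1/4$, there is such a $g\ne0$ with $\|g\|_P\ge\zeta\|g\|_*$. Average over the targets $f^*=\mathbb K_x$ with $x\sim P$, and use $\rho\ge P/(N+1)$. We obtain
$$\mathcal R(n,N)\ge\frac{\zeta^2}{4(N+1)} .\tag{13}$$

*Step 2: a bump function, and case (a).* Given $1\le a<L\le\infty$, define the points $\tau_j\le L$ by $\omega(\tau_j)=\omega(a)+j/8$, $j\ge1$. Take independent vectors $U_j$, with $U_0$ uniform on $[-\beta/2,\beta/2]^d$ and $U_j$ uniform on $[-e\sqrt d/\tau_j,e\sqrt d/\tau_j]^d$. Let $b$ be the density of $\sum_jU_j$ on the torus, relative to $P$.

For $j\ge1$, the characteristic function of $U_j$ has modulus at most $\min(1,\tau_j/(e|\xi|))$. Hence
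$$|\widehat b(\xi)|\le e^{1+8\omega(a)-8\omega(|\xi|)}\qquad(|\xi|\le L).\tag{14}$$
Also,
$$\sum_j\frac1{\tau_j}\le8\int_a^L\frac{d\omega(t)}t\le8\frac{\omega(L)}L+8\int_a^L\frac{\omega(t)}{t^2}\,dt .\tag{15}$$
If the right side of (15) is below a fixed small constant, then $b$ is supported in $B$. Because of $U_0$, we have $b\le C$. Since $\int b\,dP=1$, it follows that $P(b\ge1/2)\ge c$.

In case (a), $\omega(t)/t\to0$. Take $L=\infty$ and a fixed large $a$. Then $b$ is supported in $B$, and $\|b\|_*<\infty$ by (14). Applying (13) with $g=b$ proves (a).

*Step 3: the lower bound in (b).* Fix $0<\eta\le1/8$, and put
$$a=\eta^2r,\qquad \ell=\lfloor\eta\,\omega(r)\rfloor,\qquad \delta=c_1\ell/\kappa^2,\qquad L=C_1/\delta .$$
The small constant $c_1$ and the large constant $C_1$ do not depend on $\eta$. For large $n$, we have $\omega(a)\le\eta\,\omega(r)$ and $L\ge\kappa^2/r\ge\kappa$.

Split the last integral in (15) at $r$, $\kappa$ and $\kappa^2/r$. Since $\omega(t)/t$ decreases to zero,
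$$\int_a^L\frac{\omega(t)}{t^2}\,dt\le\frac{\omega(a)}a\log\frac1{\eta^2}+2\mathcal I+\frac{\omega(r)}r\log\frac{C_1r}{c_1\ell}=2\mathcal I+o(1),$$
uniformly in $N$. So $b$ is supported in $B$ when $\mathcal I\le c$ and $n$ is large.

Let $b_L$ be the Fourier sum of $b$ over $|\xi|\le L$. The number $k$ of points $\tau_j$ is at least $7\omega(L)-1$, and $|\widehat b(\xi)|\le e^{-k}(L/|\xi|)^k$ for $|\xi|>L$. Since $\omega(L)\ge c\sqrt L$, this and (14) give
$$\|b-b_L\|_\infty\le e^{-6\omega(L)},\qquad \|b_L\|_*\le Ce^{8\eta\omega(r)} .\tag{16}$$

We now modify $b_L$ so that it vanishes exactly at $X_1,\dots,X_N$. Call one of these points *crowded* if another lies within sup-distance $\delta$ of it. The expected number of crowded points is at most $N^2M(\delta/\pi)^d\le\ell^d/10$, for small $c_1$. Hence, with probability at least $1/e-1/10>1/4$, no point lies in $B$ and at most $\ell^d$ points are crowded. We work on this event.

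Since $\dim\mathcal T_\ell>\ell^d$, some $u\in\mathcal T_\ell$ with $\|u\|_\infty=1$ vanishes at the crowded points.

For the other points, let $\Phi$ be the tensor Fejér kernel of order $L'=\lfloor L/\sqrt d\rfloor$, normalized by $\Phi(0)=1$. On $[-\pi,\pi]^d$,
$$0\le\Phi(x)\le\prod_i\min\big(1,\pi^2/(L'x_i)^2\big).$$
The uncrowded points are $\delta$-separated. The off-diagonal row sums of their matrix $[\Phi(X_i-X_j)]$ are therefore at most $(1+C/(L'\delta)^2)^d-1\le1/2$, for large $C_1$. So some combination $\psi$ of these translates of $\Phi$ interpolates $b_L$ at the uncrowded points. Because $b$ vanishes there, (16) gives
$$\|\psi\|_\infty\le2Ne^{-6\omega(L)},\qquad \|\psi\|_*\le2Ne^{-4\omega(L)}=o(1).$$

The function $g=u\,(b_L-\psi)$ vanishes at all $N$ points. Since $\omega(t)/t$ is eventually nonincreasing, $\omega(s+t)\le\omega(s)+\omega(t)+C$. Young's inequality then gives
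$$\|g\|_*\le C\Big(\sum_\xi|\widehat u(\xi)|e^{2\omega(|\xi|)}\Big)\|b_L-\psi\|_*\le Ce^{C\eta\omega(r)} .$$
On the set $\{b\ge1/2\}$ we have $b_L-\psi\ge1/4$. By (12), $|u|\ge e^{-C\ell}$ on at least half of this set. Hence $\|g\|_P\ge ce^{-C\ell}$.

As $e^{2\omega(r)}\le n$, inequality (13) applies with $\zeta^2\ge cn^{-C\eta}$, where $C$ does not depend on $\eta$. Taking $\eta$ small proves the lower bound.

*Step 4: smallness on a set of positive measure.* We are now in case (b) or (c). Put $\lambda=e^{-2\omega(r)}=s_n/n$. Since $\omega(t)\ge\omega(r)\sqrt{t/r}$ for $t\ge r$, we have $d_\rho(\lambda)\le Md_P(\lambda)\le Cs_n$.

Apply Lemma 2 conditionally on $X_1,\dots,X_N$, with $F=V_N$, $E=\mathbf X$, and $v$ the $\mathcal H$-projection of $f^*$ onto $V_N$. It then suffices to prove that, with probability at least $1-\lambda$,
$$\|g\|_\infty\le e^{-\omega(r)}\quad\text{whenever }\|g\|_{\mathcal H}\le1\text{ and }g(X_1)=\dots=g(X_N)=0 .\tag{17}$$
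On the exceptional event we use $\|g\|_\infty\le1$.

Let $J$ be the largest integer with $2D\le N$, where $D=(2J+1)^d$. Then $J\ge\kappa/8$. Among $X_1,\dots,X_{2D}$, choose $D$ points maximizing the absolute interpolation determinant for $\mathcal T_J$. This determinant is almost surely nonzero. Let $E$ be the set where all the associated Lagrange polynomials have modulus at most $1$. By Cramer's rule, $E$ contains the other $D$ points. A union bound over the chosen indices gives
$$\mathbb P\big(\rho(E)\le\gamma\big)\le\binom{2D}D\gamma^D\le(4\gamma)^D .\tag{18}$$

Let $g$ be as in (17), and let $g_t$ be its Fourier sum over $|\xi|\le t$. By Cauchy–Schwarz, $\|g-g_t\|_\infty\le Ce^{-\omega(t)/2}$. Lagrange interpolation of $g_J$ then gives, for large $n$,
$$\max(|g|,|g_J|)\le C(D+1)e^{-\omega(J)/2}\le e^{-\omega(J)/3}\qquad\text{on }E .\tag{19}$$

Suppose first that $\omega(t)/t\to\infty$. Take $\gamma=e^{-\omega(J)/(24dJ)}$. For large $n$, the probability in (18) is at most $e^{-\omega(J)/(24d)}$. Outside that event, (12) and (19) give $\|g\|_\infty\le e^{-\omega(J)/5}$. Since $\omega(J)\ge(J/r)\omega(r)$, claim (17) holds once $J\ge48d\,r$.

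*Step 5: propagation when $\omega(t)/t$ is bounded at infinity.* We show that $\mathcal I\ge C$ implies (17). This also completes case (c), where $\mathcal I\ge c\log(\kappa/r)$.

A large $\mathcal I$ forces a large ratio $\kappa/r$. So (18), with $\gamma=1/8$, gives $P(E)\ge1/(8M)$ with probability at least $1-\lambda$. Regard $g$ and $E$ as periodic on $\mathbb R^d$, and put $\gamma_0=\min(2^{-d},1/(8M))$. We claim that there are $\theta,\eta_0\in(0,1)$ with the following property for large $t$:

> If $|g|\le e^{-\omega(t)/3}$ on a fraction $\gamma_0$ of a cube of side at most $\eta_0\omega(t)/t$, then $|g|\le e^{-\omega(\theta t)/3}$ on the whole cube.

To prove this, put $A=4d/\gamma_0$ and $\ell=\lfloor\omega(t)/(3\log(eA))\rfloor$. Since $\sum|\widehat g(\xi)|\le1$, the Taylor polynomial of $g_t$ of degree $\ell-1$, taken at the centre of the cube, has error at most
$$\big(e\sqrt d\,\eta_0\,\omega(t)/\ell\big)^\ell\le(eA)^{-\ell}$$
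for small $\eta_0$. This polynomial is thus within $2(eA)^{-\ell}$ of $g$ on the cube. By (11), $|g|\le5e^{-\ell}$ there. The claim follows for small $\theta$, because $\omega(\theta t)\le\sqrt\theta\,\omega(t)$.

Set $t_j=\theta^jJ$ and $\delta_j=\eta_0\omega(t_j)/t_j$. We construct cubes $\Delta_j$ on which $|g|\le e^{-\omega(t_{j+1})/3}$, with side lengths $l_j$ satisfying
$$l_j\ge\delta_j,\qquad l_j\ge l_{j-1}+\min(\delta_{j-1},\delta_j)\quad(j\ge1).$$
By averaging over translations, $E$ occupies a fraction at least $\gamma_0$ of some cube of side $\delta_j$. The claim and (19) make this cube a first candidate for $\Delta_j$.

For $j\ge1$, apply the claim also to all cubes of side $\min(\delta_{j-1},\delta_j)$ centred in $\Delta_{j-1}$. Each has a fraction at least $2^{-d}$ inside $\Delta_{j-1}$. Their union is a second candidate, and we take the larger of the two.

Let $j_*$ be the last index with $t_{j_*+1}\ge9r$. Then $\omega(t_{j_*+1})/3\ge\omega(r)$. The ratio $\omega(t)/t$ either decreases or has a positive finite limit, so $\delta_j\ge c\,\delta_{j-1}$. Therefore
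$$l_{j_*}\ge c\sum_{j<j_*}\delta_j\ge c'\int_{t_{j_*}}^J\frac{\omega(t)}{t^2}\,dt\ge c'(\mathcal I-C').$$
For large $\mathcal I$ this exceeds $2\pi$, and (17) follows.

*Conclusion.* The kernel is real analytic exactly when its Fourier coefficients decay exponentially, which is case (c). In case (a), summability gives $s_n^2/n=r^de^{-2\omega(r)}\to0$. So $c/N\gg s_n/n$ when $N=O(s_n)$. In case (b), $N=O(s_n)$ gives $\mathcal I\to0$, while $s_n=O(\log^{2d}n)$. So $n^{-1/2}/N\gg s_n/n$. ∎

## 6. Examples

**Example 1: Sobolev kernels.** Let $\mathcal H$ be norm-equivalent to $H^s([0,1]^d)$, for an integer $s>d/2$. A regular grid $Z$ of $m$ points satisfies $\sup_x\mathbb K_Z(x,x)\le Cm^{1-2s/d}$ [22, Chapter 11]. Take $N=m\asymp n^{d/(2s+d)}$ and $\lambda=Cm^{-2s/d}$. Then $S=\mathbf X$, and $d_\rho(\lambda)\le2m$ as in (6). Theorem 2 gives the rate $n^{-2s/(2s+d)}$ for every law on the cube, with $2m$ columns.

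For the periodic Sobolev kernel, Theorem 4(a) shows that truncation without anchors needs $N\gtrsim n^{2s/(2s+d)}$ columns, even for bounded densities. Thus a bounded density and bounded eigenfunctions do not suffice to extend the polynomial decay rule of [3] to the $L^2(\rho)$ risk.

**Example 2: both kinds of columns are needed.** Let $\mathbb K(x,y)=\min(x,y)$ on $[0,1]$, with $R=\sigma=1$. The anchors $\{j/m:1\le j\le m\}$ give $\mathbb K_Z(x,x)\le1/(4m)$. As in Example 1, $O(n^{1/3})$ columns give risk $O(n^{-2/3})$ for all laws.

Now consider any estimator spanned by $p$ kernel translates. It is affine on every open interval containing no centre. On an interval of length $l$, the tent function of unit $\mathcal H$-norm has mean squared distance $l/48$ from the affine functions.

- Suppose the centres are independent of the data, possibly random. Divide $[0,1]$ into $2p$ equal intervals. One of them is free of centres with probability at least $1/2$. Taking $\rho$ uniform on it gives risk at least $1/(192p)$.
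- Suppose the centres are $X_1,\dots,X_p$. Put mass $1/(p+1)$ uniformly on $[1/2,1]$, and the rest uniformly on $[0,1/2]$. The risk is then at least $1/(96e(p+1))$.

In both cases, risk $O(n^{-2/3})$ requires $p\gtrsim n^{2/3}$.

**Example 3: invariant kernels.** Let $\mathbb K$ be continuous, and either translation invariant on a torus or rotation invariant on a sphere. Let $P$ be the uniform law. The map $\rho\mapsto d_\rho(\lambda)$ is concave and invariant, so averaging over the group gives $d_\rho(\lambda)\le d_P(\lambda)$.

By (8) and Theorem 2, at most $12d_P(\lambda)+4$ columns give (9) with $S=\mathbf X$ for every law, provided this number is less than $n$. The truncation order computed under the usual measure is thus valid for all laws, with constants independent of the dimension.

**Example 4: between analytic and smooth kernels.** In Theorem 4, let $\omega(t)=t/(\log t)^\alpha+\text{const}$ for large $t$. For $\alpha\le0$, $O(s_n)$ columns give the minimax rate. For $0<\alpha\le1$, the transition occurs at
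$$\log(N/s_n)\asymp(\log s_n)^\alpha .$$
For $\alpha>1$, at least a constant times $n/s_n$ columns are needed, although $s_n$ is only polylogarithmic in $n$. With anchors, Example 3 shows that $O(s_n)$ columns suffice for every $\alpha$.
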